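# Solvability sets and the failure of the alternative theorem for $-\Delta u+u^3=f$ on $\mathbb R^n$, $n\le4$

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

In [5], Frehse obtained an alternative theorem for continuous mappings $T:B\to B^*$ with $T(0)=0$, where $B$ is a reflexive Banach space. In the most familiar special case his hypotheses are these:

(0.1) $\langle Tu-Tv,u-v\rangle\ge0$ for all $u,v\in B$.

(0.2) $\langle T(u+tv),w\rangle$ depends polynomially on $t$.

(0.3) $\langle Tu,u\rangle\ge c\|u\|^p-K\|Qu\|^p-K$, where $c>0$, $p>1$, and $Q$ is a bounded projection of finite rank.

He concludes that the range $R(T)$ is a closed linear subspace of finite codimension. Thus the solvability of $Tu=f$ is decided by linear conditions on $f$, although $T$ is non-linear.

Linear examples show that the range need not be closed if the semi-coercivity (0.3) is dropped. They say nothing about the more surprising part of the theorem, the linearity of the range. This holds without any coercivity for all linear mappings and, by [5, Theorem 1.2], for all mappings of the above kind in finite dimensions. One may therefore ask whether linearity, or some weaker property such as convexity, follows from (0.1) and (0.2) alone.

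We study this question for the mapping $Tu=-\Delta u+u^3$, that is,

$$\langle Tu,v\rangle=\int_{\mathbb R^n}(\nabla u\cdot\nabla v+u^3v)\,dx,\qquad B=H^1(\mathbb R^n)\cap L^4(\mathbb R^n).\tag{0.4}$$

It is the gradient of a strictly convex quartic functional and satisfies (0.1) and (0.2). For $n\le4$ we have $B=H^1$, and (0.3) holds with $Q=0$ as soon as a term $\mu u$, $\mu>0$, is added. We prove the following.

*Let $n\le4$. A set $E\subset\mathbb R^k$ has the form*

$$E=\{\lambda:\ -\Delta u+u^3=f_0+\lambda_1f_1+\dots+\lambda_kf_k\ \text{ has a solution }u\in H^1(\mathbb R^n)\}$$

*with $f_i\in H^{-1}$ if and only if it is an $F_\sigma$ set. The $f_i$ can be chosen smooth, with integrable derivatives of all orders.*

*Let $n\ge5$. Then $R(T)$ is a dense, non-closed linear subspace of $B^*$.*

The $F_\sigma$ property only reflects the weak compactness of balls. Hence for $n\le4$ no geometric restriction on the finite dimensional sections of the range survives. For instance, there is a smooth $f$ on $\mathbb R^3$ such that $-\Delta u+u^3=\lambda f$ is solvable in $H^1$ precisely for rational $\lambda$. We also give the corresponding classification for parameters in a separable reflexive space.

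The closure of the range of a maximal monotone mapping is convex in reflexive spaces (Rockafellar [11]), but not in general (Gossez [6]). Voldřich [12] treats strongly continuous perturbations of polynomial operators. Adly, Ernst and Théra [1] characterize semi-coercivity of convex functionals by the persistence of minima under uniform perturbations. For linear elliptic equations without the Fredholm property, Vougalter and Volpert [14] give solvability conditions of orthogonality type. The special role of dimension five for Poisson's equation is known; see [13] for a non-linear existence result in $\mathbb R^5$. By Brezis [4], our equation has a unique solution for every locally integrable $f$ if nothing is required at infinity. So the whole question is whether this solution is square integrable. We know of no earlier description of the sets of parameters for which it is.

Our proof makes the cubic term convert data which are linear in $\lambda$ into a prescribed odd polynomial in $\lambda$. Approximation by polynomials in a parameter is familiar from ensemble control [9]. For $n=1$ we adapt the saturation method of Agrachev and Sarychev [2], in the form used for odd powers by Nersesyan [10]. For $n=2,3,4$ we use a transfer from high to low frequencies in a power series, as in the ill-posedness proofs [3], [8], and arrange that it first occurs at a prescribed order.

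## 1. The solvability sets

All functions are real-valued, and $R(T)$ always means $T(B)$. Let

$$X=\{u\in L^4(\mathbb R^n):\nabla u\in L^2\},\qquad \|u\|_X=\|\nabla u\|_2+\|u\|_4 .$$

Formula (0.4) also defines a mapping $T:X\to X^*$. Since $a^2+ab+b^2\ge\frac14(a-b)^2$,

$$\langle Tu-Tv,u-v\rangle\ge\|\nabla(u-v)\|_2^2+\tfrac14\|u-v\|_4^4 .\tag{1.1}$$

By the Browder–Minty theorem, a continuous, monotone and coercive mapping of a reflexive space into its dual is onto. Together with (1.1), this gives a continuous inverse $S:X^*\to X$.

In Sections 1–3 we assume $n\le4$. Then $C_0^\infty$ is dense in $X$, because the derivative of a cut-off at radius $r$ contributes at most $Cr^{n/4-1}\|u\|_{L^4(|x|>r)}$ to the norm. Consequently

$$f\in R(T)\iff Sf\in L^2\qquad(f\in L^{4/3}).\tag{1.2}$$

Let $Z$ be a separable reflexive real Banach space. A subset of $Z$ is *weakly $\sigma$-compact* if it is a countable union of weakly compact sets. For $Z=\mathbb R^k$ these are the $F_\sigma$ sets.

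**Theorem 1.1.** *Let $n\le4$ and $E\subset Z$. There is a bounded linear mapping $L:Z\to H^{-1}$ with*

$$E=\{\lambda\in Z:L\lambda\in R(T)\}$$

*if and only if $E$ is weakly $\sigma$-compact and $0\in E=-E$. In this case $L$ can be chosen bounded from $Z$ into $W^{s,1}(\mathbb R^n)$ for every $s$, and injective if $\dim Z<\infty$.*

**Theorem 1.2.** *Let $n\le4$ and $E\subset Z$. There are $f_0\in H^{-1}$ and a bounded linear mapping $L:Z\to H^{-1}$ with*

$$E=\{\lambda\in Z:f_0+L\lambda\in R(T)\}$$

*if and only if $E$ is weakly $\sigma$-compact. One can choose $f_0\in\bigcap_sW^{s,1}$, and $L$ with the additional properties stated in Theorem 1.1.*

The proofs rest on two lemmas. By a *polynomial* on $Z$ we mean a polynomial in finitely many elements of $Z^*$. The first lemma is a version for odd functions of a classical description of $F_\sigma$ sets as sets of convergence.

**Lemma 1.1.** *Let $E$ be weakly $\sigma$-compact, with $0\in E=-E$. There are odd polynomials $P_j$ such that $\sum|P_j(\lambda)|^3<\infty$ for all $\lambda\in Z$, while $\sum P_j(\lambda)^2<\infty$ precisely for $\lambda\in E$.*

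*Proof.* Write $E=\bigcup K_i$ with symmetric, weakly compact sets $0\in K_1\subset K_2\subset\cdots$. Choose a separating sequence $\ell_m\in Z^*$ with $\|\ell_m\|\le2^{-m}$. The norm $|\lambda|=(\sum\ell_m(\lambda)^2)^{1/2}$ induces the weak topology on bounded sets, and we measure distances with it.

Choose continuous functions $\beta_a$, $a\in\mathbb N$, with compact support in $(0,\infty)$ and $\sum\beta_a^2=1$ on $(0,\infty)$. Set

$$\varphi_{iam}(\lambda)=\beta_a(\operatorname{dist}(\lambda,K_i))\,\frac{\ell_m(\lambda)}{|\lambda|},\qquad\varphi_{iam}(0)=0 .$$

These functions are odd and bounded by $1$ in absolute value. They vanish for small $|\lambda|$ and are therefore continuous for $|\cdot|$. The sum of their squares is the number of $i$ with $\lambda\notin K_i$, which is finite precisely on $E$.

Arrange them in a sequence $\varphi_j$. By the Stone–Weierstrass theorem and passage to odd parts, there are odd polynomials $Q_j$ with $|Q_j-\varphi_j|\le2^{-j}$ for $\|\lambda\|\le j$. For each $\lambda$ the sequence $Q_j(\lambda)$ is bounded, and it is square summable precisely for $\lambda\in E$. Now list each polynomial $2^{-j}Q_j$ exactly $4^j$ times. The sum of squares is unchanged, and the sum of absolute cubes becomes $\sum2^{-j}|Q_j(\lambda)|^3<\infty$. ∎

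For $n=1$ let $\mathcal D=C_0^\infty(\mathbb R)$. For $n=2,3,4$ let $\mathcal D$ consist of the functions in $C_0^\infty(\mathbb R^n)$ which are *doubly odd*, i.e. odd in $x_1$ and odd in $x_2$. Then $T\mathcal D\subset\mathcal D$. We measure the effect of an error $h\in\mathcal D$ by

$$d(h)=\sup_{f\in\mathcal D}\|S(f+h)-Sf\|_2 .$$

The definition gives

$$d(h_1+h_2)\le d(h_1)+d(h_2),\qquad\|U-Sg\|_2\le d(TU-g)\quad(U,g\in\mathcal D).\tag{1.3}$$

A *family* in a function space is a finite sum $\sum Q_i(\lambda)\psi_i$ with odd polynomials $Q_i$ and elements $\psi_i$ of that space. It is *linear* if all $Q_i$ belong to $Z^*$. We often suppress the argument $\lambda$.

**Lemma 1.2.** *Let $n\le4$. Then $d(h)<\infty$ for all $h\in\mathcal D$. Moreover, there is a constant $C_0=C_0(n)$ with the following property. For every odd polynomial $P$, every $M\in\mathbb N$ and every $\delta>0$ there exist $e\in\mathcal D$, a family $V$ in $\mathcal D$ and a linear family $g$ in $\mathcal D$ which satisfy:*

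(1.4) *"Localization". $\frac12\le\|e\|_2\le1$, and $e$ and all $V(\lambda)$ vanish for $|x|\le M$.*

(1.5) *"Smallness". $\|V(\lambda)\|_2+\|g(\lambda)\|_{W^{M,1}}\le\delta$ for $\|\lambda\|\le M$.*

(1.6) *"Approximate solvability". For $\|\lambda\|\le M$,*

$$d\big(T(P(\lambda)e+V(\lambda))-g(\lambda)\big)\le\delta+C_0|P(\lambda)|^3 .$$

This lemma is proved in Sections 2 and 3.

*Proof of Theorems 1.1 and 1.2.* If $u_j\rightharpoonup u$ in $H^1$, then $u_j\to u$ in $L^3_{\rm loc}$ and $u_j^3$ is bounded in $L^{4/3}$. Hence $Tu_j\rightharpoonup Tu$, and the image of the closed ball $B_j\subset H^1$ of radius $j$ is weakly compact. The sets

$$\{\lambda:\|\lambda\|\le j,\ f_0+L\lambda\in T(B_j)\}$$

are therefore weakly compact. Since $T$ is odd, the necessity follows in both theorems.

Conversely, let $E$ be as in Theorem 1.1 and take $P_j$ from Lemma 1.1. Apply Lemma 1.2 successively with $P=P_j$, $\delta=2^{-j}$ and $M=M_j\ge j$, and call the results $e_j,V_j,g_j$. We choose $M_j$ so large that all earlier $e_i$ and $V_i(\lambda)$ are supported in $|x|<M_j$. Let $g_0$ be any linear family in $\mathcal D$, and put

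$$L=\sum_{j\ge0}g_j,\qquad U_j=P_je_j+V_j\quad(j\ge1).$$

By (1.5), the series converges in the norm of operators from $Z$ into $W^{s,1}$, for every $s$. In particular it converges for the target space $L^{4/3}\subset X^*$. If $\dim Z<\infty$, we make $L$ injective by taking for $g_0$ a large multiple of an injective linear family.

Fix $\lambda$. The $U_j$ have disjoint supports, so $T$ is additive on their finite sums. By (1.3),

$$\Big\|\sum_{j=1}^JU_j-S\sum_{j=0}^Jg_j\Big\|_2\le d(-g_0)+\sum_{j\ge1}d(TU_j-g_j).$$

Every term on the right is finite. The series converges by (1.6) and Lemma 1.1. Let $J\to\infty$. The continuity of $S$ and Fatou's lemma show that

$$\sum_{j\ge1}U_j-S(L\lambda)\in L^2 .$$

By (1.5), also $\sum V_j\in L^2$. Thus $S(L\lambda)\in L^2$ if and only if $\sum P_j(\lambda)e_j\in L^2$. By (1.4) and the disjointness of the supports, this means $\sum P_j(\lambda)^2<\infty$, i.e. $\lambda\in E$. Theorem 1.1 now follows from (1.2).

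For Theorem 1.2, apply Theorem 1.1 in $Z\times\mathbb R$ to the set

$$(E\times\{1\})\cup((-E)\times\{-1\})\cup\{0\}.$$

If $L'$ is the resulting mapping, take $f_0=L'(0,1)$ and $L\lambda=L'(\lambda,0)$. ∎

## 2. The one dimensional case

For a bounded open interval $I$, let $\|\cdot\|_{-1,I}$ denote the norm dual to that of $H^1(I)$.

**Lemma 2.1.** *If $h\in C_0^\infty(I)$, then $d(h)<\infty$. If $I$ has length $N\ge1$ and $\|h\|_{-1,I}\le\eta N^{1/2}$ with $0<\eta\le1$, then*

$$d(h)^2\le8\eta^{2/3}N+16 .$$

*Proof.* We may assume $N\ge1$, and at first we allow any $\eta>0$. Let $u=S(f+h)$, $v=Sf$ and $w=u-v$. Write $\|w'\|_2=aN^{1/2}$ and $\|w\|_4=bN^{1/4}$. By (1.1) and Hölder's inequality,

$$a^2+\tfrac14b^4\le\eta(a+b),\qquad\text{hence}\qquad b^4\le\eta^2+4\eta b .$$

So $b$ is bounded independently of $f$, and $b\le2\eta^{1/3}$ if $\eta\le1$.

Outside $\bar I$ we have $w''=u^3-v^3$. We compare $w$ with the Keller–Osserman barrier $\zeta=\sqrt8/\operatorname{dist}(x,I)$, which satisfies $\zeta''=\zeta^3/4$. The function $w\in X$ is continuous and tends to zero at infinity. If $w-\zeta$ were somewhere positive, it would have a positive maximum outside $\bar I$. At that point $w''\ge w^3/4>\zeta''$, which is impossible. The same applies to $-w$, so $|w|\le\zeta$.

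Using Hölder's inequality where $\operatorname{dist}(x,I)\le1$ and the barrier elsewhere, we obtain

$$\|w\|_2^2\le(N+2)^{1/2}N^{1/2}b^2+16\le 2Nb^2+16.$$

Both assertions follow. ∎

The next lemma replaces polynomial dependence on $\lambda$ by linear dependence.

**Lemma 2.2.** *Let $I=(0,1)$, let $U,F$ be families in $C_0^\infty(I)$, and let $M,\eta>0$. There are a family $V$ and a linear family $g$, both in $C_0^\infty(I)$, such that for $\|\lambda\|\le M$*

$$\|V\|_2\le\eta,\qquad\|T(U+V)-TU+F-g\|_{-1,I}\le\eta .$$

*Proof.* Fix $M$. Call $F$ *removable* if the assertion holds for this $F$ and all $U,\eta$. Linear families are removable, with $V=0$ and $g=F$. If $F_1,F_2$ are removable, so is their sum: choose $V_1$ for $(U,F_1)$, then $V_2$ for $(U+V_1,F_2)$, and add.

Let $m\ge3$ be odd, and suppose that all families of degree at most $m-2$ in $\lambda$ are removable. A product of $m$ linear forms can be written as $Q_1Q_2Q_3$ with odd polynomials of degree at most $m-2$. In view of

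$$24\,Q_1Q_2Q_3=\sum_{\sigma,\tau=\pm1}\sigma\tau\,(Q_1+\sigma Q_2+\tau Q_3)^3,$$

the induction step reduces to the case $F=Q^3\psi$, where $Q$ is odd of degree at most $m-2$ and $\psi\in C_0^\infty(I)$.

There are $z\in C_0^\infty(I)$ for which $\|z\|_2$ and $\|z^3+\psi\|_{-1,I}$ are both arbitrarily small. Indeed, since $H^1(I)\subset C^{1/2}(\bar I)$, we can approximate $-\psi$ in $\|\cdot\|_{-1,I}$ by a finite sum $\sum a_i\delta_{x_i}$ with distinct $x_i\in I$. Take $\beta\in C_0^\infty(\mathbb R)$ with $\int\beta^3=1$, and put

$$z(x)=\sum_i(\nu a_i)^{1/3}\beta(\nu(x-x_i)).$$

As $\nu\to\infty$, we have $\|z\|_2^2=O(\nu^{-1/3})$ and $z^3\to\sum a_i\delta_{x_i}$ in $\|\cdot\|_{-1,I}$.

Now

$$T(U+Qz)-TU+F=-Qz''+\big[Q^3(z^3+\psi)+3U^2Qz+3UQ^2z^2\big].$$

Since $\|\cdot\|_{-1,I}\le C\|\cdot\|_1$, we can fix $z$ so that the bracket has norm at most $\eta/2$ and $\|Qz\|_2\le\eta/2$, for all $\|\lambda\|\le M$. The family $-Qz''$ is removable by hypothesis. Choose $V_1,g$ for the pair $(U+Qz,-Qz'')$ and the tolerance $\eta/2$. Then $V=Qz+V_1$ and $g$ have the required properties. ∎

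Lemma 2.2 gives no bound for $g$. We obtain one by repetition and scaling.

*Proof of Lemma 1.2 for $n=1$.* The finiteness of $d$ is contained in Lemma 2.1. Take $\varphi\in C_0^\infty(0,1)$ with $\|\varphi\|_2=1$, and let $0<\eta\le1$. Lemma 2.2, with $U=P\varphi$ and $F=TU$, gives $\tilde V$ and $\tilde g$ such that for $\|\lambda\|\le M$

$$\|\tilde V\|_2\le\eta,\qquad\|h\|_{-1,(0,1)}\le\eta,\qquad\text{where } h=T(P\varphi+\tilde V)-\tilde g .$$

For an integer $N\ge M$ define $A\psi(x)=\sum_{k=1}^N\psi(x/N-k)$, and set

$$e=N^{-1}A\varphi,\qquad V=N^{-1}A\tilde V,\qquad g=N^{-3}A\tilde g .$$

Then (1.4) holds with $\|e\|_2=1$. Furthermore

$$\|V\|_2=\|\tilde V\|_2,\qquad\|g\|_{W^{M,1}}\le N^{-1}\|\tilde g\|_{W^{M,1}},\qquad T(Pe+V)-g=N^{-3}Ah .$$

By the Cauchy–Schwarz inequality, $h_N=\sum_{k=1}^Nh(\cdot-k)$ satisfies $\|h_N\|_{-1,(1,N+1)}\le\eta N^{1/2}$. The equation is invariant under $u\mapsto N^{-1}u(\cdot/N)$, $f\mapsto N^{-3}f(\cdot/N)$, and this substitution multiplies $\|u\|_2^2$ by $N^{-1}$. Lemma 2.1 therefore yields

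$$d(N^{-3}Ah)^2=N^{-1}d(h_N)^2\le8\eta^{2/3}+16/N .$$

Choosing first $\eta$ small and then $N$ large, we obtain (1.5) and (1.6) with $C_0=0$. ∎

## 3. The case of two, three and four dimensions

Here we produce a very weak source of total strength proportional to $P(\lambda)$. Four distant copies of it, with alternating signs, have a potential whose $L^2$-norm is of order $|P(\lambda)|$. Put

$$\rho(t)=(2+t)^{2-n/2}\quad(n=2,3),\qquad\rho(t)=(\log(2+t))^{1/2}\quad(n=4),$$

$$\|h\|_*=\|h\|_2+\int\rho(|x|)\,|h(x)|\,dx .$$

We write $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$.

**Lemma 3.1.** *There is a constant $C=C(n)$ such that $d(h)\le C\|h\|_*$ for all $h\in\mathcal D$.*

*Proof.* The function $k=\operatorname{sgn}(x_1x_2)|h|$ is doubly odd. Hence

$$|\hat k(\xi)|\le\int|h(x)|\,|\sin(x_1\xi_1)\sin(x_2\xi_2)|\,dx\le\int|h(x)|\min(1,|x|^2|\xi|^2)\,dx .$$

In polar coordinates one finds

$$\int_{|\xi|<1}\min(|\xi|^{-4},|x|^4)\,d\xi\le C\rho(|x|)^2 .$$

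Define $\zeta$ by $\hat\zeta=|\xi|^{-2}\hat k$. Minkowski's inequality for $|\xi|<1$ and Plancherel's theorem give $\|\zeta\|_2\le C\|h\|_*$. Moreover $\zeta\in H^2\subset X$ is doubly odd, and $-\Delta\zeta=k$ in $X^*$.

Let $\Omega=\{x_1>0,\ x_2>0\}$. A doubly odd $\psi\in X$ has zero trace on $\partial\Omega$, so $1_\Omega\psi^+\in X$. Testing $-\Delta\zeta=k$ with $1_\Omega(-\zeta)^+$ shows that $\zeta\ge0$ in $\Omega$.

For $f\in\mathcal D$, the functions $u=S(f+h)$ and $v=Sf$ are doubly odd by uniqueness. With $\varphi=1_\Omega(u-v-\zeta)^+$ we get

$$\|\nabla\varphi\|_2^2=\int\big(h-|h|-(u^3-v^3)\big)\varphi\,dx\le0,$$

because $u>v$ where $\varphi>0$. Thus $\varphi=0$. Interchanging $u$ and $v$, we conclude that $|u-v|\le\zeta$ in $\Omega$. By symmetry, $\|u-v\|_2\le\|\zeta\|_2$. ∎

Fix a radial function $\chi\in C_0^\infty(\{|x|<1\})$ with $\int\chi=1$.

**Lemma 3.2.** *Let $P$ be an odd polynomial and $M,\eta>0$. There exist $\gamma>0$, a finite dimensional space $\mathcal F$ of Schwartz functions and, for $0<q<1$, families $V_q,g_q,r_q$ in $\mathcal F$, with $g_q$ linear, such that*

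$$TV_q=g_q+qP\chi+qr_q .\tag{3.1}$$

*As $q\to0$, uniformly for $\|\lambda\|\le M$,*

$$V_q=O(q^\gamma),\qquad g_q=O(q^\gamma),\qquad\|r_q\|_1\le\eta+O(q^\gamma).\tag{3.2}$$

The first two estimates may be read in any norm on $\mathcal F$.

*Proof.* By polarization we can write

$$P=\ell_0+\sum_{i=1}^k\ell_i^{m_i},\qquad\ell_i\in Z^*,\quad m_i\ge3\text{ odd}.$$

Real coefficients have been absorbed in the $\ell_i$. We allow $\ell_i=0$, so that we may assume $k\ge1$. Put $\gamma=1/\max m_i$.

*Frequencies.* Choose $\omega_1,\dots,\omega_k\in\mathbb R^n$ linearly independent over $\mathbb Q$, and let

$$\Lambda_i=\{\pm\omega_i,\ \pm(m_i-1)\omega_i\}.$$

For a multi-index $\alpha\in\mathbb N_0^k$, let $\Lambda(\alpha)$ be the set of all sums with $\alpha_i$ terms from $\Lambda_i$, $i=1,\dots,k$. Denote the unit multi-indices by $\epsilon_i$, and put

$$\mathcal A=\{\alpha:\ |\alpha|\text{ is odd and }\alpha_i<m_i\text{ for all }i\}.$$

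We claim that

$$0\notin\Lambda(\alpha)\quad(\alpha\in\mathcal A),\qquad0\in\Lambda(m_i\epsilon_i).\tag{3.3}$$

For the second statement, add $(m_i-1)\omega_i$ to $m_i-1$ copies of $-\omega_i$. For the first, choose $i$ with $\alpha_i$ odd. A vanishing sum would give integers $a,b$ with

$$a+(m_i-1)b=0,\qquad|a|+|b|\le\alpha_i,\qquad a+b\text{ odd}.$$

Then $b\ne0$ and $|a|+|b|=m_i|b|\ge m_i$, a contradiction.

*The power series.* Fix $\tau>0$ with $\operatorname{dist}(0,\Lambda(\alpha))>|\alpha|\tau$ for all $\alpha\in\mathcal A$. Choose $v_{\epsilon_i}$ so that $\hat v_{\epsilon_i}\in C_0^\infty$ is even, non-negative, positive on $\Lambda_i$, and supported within distance $\tau$ of $\Lambda_i$. For odd $|\alpha|\ge3$ define recursively

$$h_\alpha=\sum_{\substack{\beta+\beta'+\beta''=\alpha\\ \beta,\beta',\beta''\in\mathcal A}}v_\beta v_{\beta'}v_{\beta''},\qquad\text{and}\qquad\hat v_\alpha=-|\xi|^{-2}\hat h_\alpha\quad\text{if }\alpha\in\mathcal A .$$

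By induction, $\hat h_\alpha$ is real, even and supported within distance $|\alpha|\tau$ of $\Lambda(\alpha)$. For $\alpha\in\mathcal A$ it thus vanishes near the origin. So $v_\alpha$ is a real Schwartz function with $\Delta v_\alpha=h_\alpha$.

A second induction shows that, for $\alpha\in\mathcal A$, the function $(-1)^{(|\alpha|-1)/2}\hat v_\alpha$ is non-negative everywhere and positive on $\Lambda(\alpha)$. Indeed, all convolutions which make up $\hat h_\alpha$ have the same sign $(-1)^{(|\alpha|-3)/2}$. A point of $\Lambda(\alpha)$ splits into two single frequencies and a point of some $\Lambda(\beta)$ with $\beta\in\mathcal A$, and the corresponding convolution does not vanish there.

This argument also applies to $h_{m_i\epsilon_i}$, since $(m_i-2)\epsilon_i\in\mathcal A$. By (3.3),

$$c_i:=\int h_{m_i\epsilon_i}\,dx\ne0 .$$

Now set

$$t_i=(q/c_i)^{1/m_i}\ell_i(\lambda),\qquad W=\sum_{\alpha\in\mathcal A}t^\alpha v_\alpha=O(q^\gamma),$$

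using real roots. The recursion gives

$$TW=-\sum_it_i\Delta v_{\epsilon_i}+\sum_{\alpha\notin\mathcal A,\ |\alpha|\text{ odd}}t^\alpha h_\alpha .$$

The last sum is finite, and each of its indices has $\alpha_i\ge m_i$ for some $i$. Unless $\alpha=m_i\epsilon_i$, this implies $t^\alpha=O(q^{1+\gamma})$. With $\psi_i=c_i^{-1}h_{m_i\epsilon_i}-\chi$ we obtain

$$TW=-\sum_it_i\Delta v_{\epsilon_i}+q\sum_i\ell_i^{m_i}(\chi+\psi_i)+O(q^{1+\gamma}).\tag{3.4}$$

*Removal of the $\psi_i$.* Let $\hat\kappa\in C_0^\infty$ be real, even and equal to $1$ near the origin, and put $\kappa_s=s^{-n}\kappa(\cdot/s)$. The Fourier transform of $\psi_i-\psi_i*\kappa_s$ vanishes near the origin, so this function equals $\Delta w_i$ for a Schwartz function $w_i$. Since $\int\psi_i=0$,

$$\|\psi_i*\kappa_s\|_1\le\int|\psi_i(y)|\,\|\kappa(\cdot-y/s)-\kappa\|_1\,dy\to0\qquad(s\to\infty).$$

Fix $s$ so that $\sum_i|\ell_i(\lambda)|^{m_i}\|\psi_i*\kappa_s\|_1\le\eta$ for $\|\lambda\|\le M$, and put

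$$V_q=W+q\sum_i\ell_i^{m_i}w_i,\qquad g_q=-\sum_it_i\Delta v_{\epsilon_i}-q\ell_0\chi .$$

As $V_q^3-W^3=O(q^{1+2\gamma})$, formula (3.4) gives (3.1) with

$$r_q=\sum_i\ell_i^{m_i}\,\psi_i*\kappa_s+O(q^\gamma).$$

All terms are combinations of finitely many fixed Schwartz functions. We take their span as $\mathcal F$, and (3.2) follows. ∎

Let $\sigma$ run through the four mappings $x\mapsto(\pm x_1,\pm x_2,x_3,\dots,x_n)$, and let $y=(1,1,0,\dots,0)$. Define

$$A_Dh(x)=\sum_\sigma\det\sigma\cdot h(\sigma x-Dy),\qquad\bar A_Dh(x)=\sum_\sigma|h(\sigma x-Dy)| .$$

The operator $A_D$ commutes with $\Delta$ and produces doubly odd functions. For $D\ge2$ and $t\ge0$ we have $\rho(Dt)\le(1+t)\rho(D)$. Hence

$$\|\bar A_Dh\|_*\le4\|h\|_2+4\rho(D)\int(3+|x|/D)\,|h|\,dx .\tag{3.5}$$

Let $\Gamma$ be the fundamental solution of $-\Delta$, and put $\Psi_D=A_D(\Gamma*\chi)$ and $\Psi=A_1\Gamma$. Then $-\Delta\Psi_D=A_D\chi$. By the mean value property, $\Gamma*\chi=\Gamma$ for $|x|\ge1$. Thus, outside the four unit balls with centres $D\sigma y$,

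$$\Psi_D(x)=D^{2-n}\Psi(x/D).\tag{3.6}$$

For $n=2$ the terms $\log D$ cancel. Since $\Psi$ is a mixed second difference of $\Gamma$,

$$|\nabla^j\Psi(x)|=O(|x|^{-n-j})\qquad(|x|\to\infty).\tag{3.7}$$

**Lemma 3.3.** *There is a constant $C$, depending only on $n$ and $\chi$, such that for large $D$*

$$C^{-1}\rho(D)\le\|\Psi_D\|_2\le C\rho(D),\qquad\|\Psi_D\|_\infty\le C\log\rho(D),\qquad\int\rho(|x|)|\Psi_D|^3dx\le C\rho(D)^3 .$$

*Proof.* For $n=3,4$ the function $\Gamma*\chi$ is bounded. For $n=2$ we have $|\Psi_D|\le C\log D$, by the definition inside the four balls and by (3.6), (3.7) outside. This proves the second estimate. It also shows that the four balls contribute $o(\rho(D)^2)$ to $\|\Psi_D\|_2^2$ and $o(\rho(D)^3)$ to the cubic integral.

Let $G$ be the complement of the four balls with centres $\sigma y$ and radius $1/D$. By (3.6), the remaining part of $\|\Psi_D\|_2^2$ is $D^{4-n}\int_G\Psi^2$. The integral has a finite positive limit for $n=2,3$, and is of exact order $\log D$ for $n=4$. This gives the first estimate.

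The remaining part of the cubic integral is at most

$$\rho(D)\cdot D^{6-2n}\int_G(1+|x|)|\Psi|^3dx .$$

The second factor is $O(D^2)$, $O(\log D)$ and $O(1)$ for $n=2,3,4$ respectively. In each case it is $O(\rho(D)^2)$. ∎

*Proof of Lemma 1.2 for $n=2,3,4$.* By Lemma 3.1, $d$ is finite, and it suffices to prove (1.6) with $\|\cdot\|_*$ in place of $d$. Apply Lemma 3.2 with a small $\eta$. For large $D$ put

$$q=\|\Psi_D\|_2^{-1},\qquad\tilde e=-q\Psi_D,\qquad\tilde V=A_DV_q,\qquad\tilde g=A_Dg_q,\qquad\tilde U=P\tilde e+\tilde V .$$

By Lemma 3.3, $q$ is comparable to $1/\rho(D)$ and tends to zero. Moreover $\|\tilde e\|_2=1$ and $\|\tilde e\|_\infty=O(q\log(1/q))$.

Since $-\Delta\tilde e=-qA_D\chi$, the term $qP\chi$ of (3.1) cancels, and

$$T\tilde U-\tilde g=qA_Dr_q+P^3\tilde e^3+\big[\tilde V^3-A_D(V_q^3)\big]+3P\tilde e\,\tilde V\,\tilde U .$$

We estimate the four terms in $\|\cdot\|_*$ as $D\to\infty$, uniformly for $\|\lambda\|\le M$.

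(i) By (3.2) and (3.5), the first has norm at most $C\eta+o(1)$, with $C$ depending only on $n$ and $\chi$. Here we use that $r_q$ stays bounded in $\mathcal F$.

(ii) By Lemma 3.3 and $\|\tilde e^3\|_2\le\|\tilde e\|_\infty^2$, the second has norm at most $C|P|^3$, with a constant of the same kind.

(iii) The bracket is a sum of products of three copies of $V_q$, two of which have different centres. Every point is at distance at least $D$ from one of these two centres, and the corresponding factor is $O(D^{-2})$. So the bracket is bounded by $O(D^{-2})\bar A_DV_q$. By (3.5), its norm is $o(1)$.

(iv) The last term is bounded by $O(\|\tilde e\|_\infty)\bar A_DV_q$. Its norm is

$$O\big(q\log(1/q)\,\rho(D)\,q^\gamma\big)=O\big(q^\gamma\log(1/q)\big)=o(1).$$

In addition, (3.2) shows that $\|\tilde V\|_2+\|\tilde g\|_{W^{M,1}}\to0$.

It remains to cut off. Let $0\le\theta\le1$ be smooth and radial, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Write $\theta_N=\theta(\cdot/N)$. By (3.2) and (3.6), $\tilde e$ and $\tilde U$ tend to zero in $C^2(\{|x|\le2M\})$. Multiplication by $1-\theta_M$ therefore changes $\|\tilde e\|_2$ and $\|T\tilde U-\tilde g\|_*$ only by $o(1)$.

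Now fix $\eta$ small and then $D$ large, and set

$$e=\theta_N(1-\theta_M)\tilde e,\qquad V=\theta_N(1-\theta_M)\tilde V,\qquad g=\theta_N\tilde g .$$

The change in $T(Pe+V)-g$ caused by $\theta_N$ vanishes for $|x|\le N$. By (3.6) and (3.7), it is $O(|x|^{-n-2})$ for $|x|\ge N$, uniformly for large $N$. Since $\rho(t)\le2+t$, its norm $\|\cdot\|_*$ tends to zero as $N\to\infty$. Also $e\to(1-\theta_M)\tilde e$ in $L^2$, $|V|\le|\tilde V|$, and $g\to\tilde g$ in $W^{M,1}$. Hence (1.4)–(1.6) hold for large $N$. ∎

The proofs of Theorems 1.1 and 1.2 are now complete.

## 4. The higher dimensional case

Section 3 depends on the fact that $\|\Psi_D\|_2\to\infty$. For $n\ge5$ the fundamental solution is square integrable at infinity, and the linearity of the range is restored.

**Theorem 4.1.** *Let $n\ge5$ and $B=H^1\cap L^4$. Then*

$$R(T)=\{-\Delta v+h:\ v\in B,\ h\in L^1\cap L^{4/3}\}.$$

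*This is a dense, non-closed linear subspace of $B^*$.*

*Proof.* If $u\in B$, then $u^3\in L^1\cap L^{4/3}$. This gives one inclusion.

Conversely, let $f=-\Delta v+h$ be as stated. It defines an element of $X^*$. Put $u=Sf$ and $w=u-v$, so that

$$-\Delta w+u^3-v^3=k,\qquad k:=h-v^3\in L^1 .$$

Kato's inequality [7] states that $\Delta|w|\ge\operatorname{sgn}(w)\Delta w$ in the sense of distributions whenever $w,\Delta w\in L^1_{\rm loc}$. It gives $\Delta|w|\ge-|k|$.

Let $\zeta=\Gamma*|k|$. Splitting $\Gamma$ at $|x|=1$, we have $\zeta=\zeta_1+\zeta_2$ with non-negative $\zeta_1\in L^1$ and $\zeta_2\in L^2$. The function $|w|-\zeta$ is subharmonic, and its mean over a ball of radius $r$ is at most $Cr^{-n/4}\|w\|_4$. Letting $r\to\infty$, we find $|w|\le\zeta$ almost everywhere. Hence

$$|w|\le\min(|w|,\zeta_1)+\zeta_2 .$$

The minimum belongs to $L^1\cap L^4\subset L^2$. Thus $u\in B$ and $f\in R(T)$.

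The range contains $C_0^\infty$, whose annihilator in the reflexive space $B$ is zero. So it is dense. Finally, each element of $R(T)$ is bounded with respect to $\|\cdot\|_X$. If $R(T)$ were all of $B^*$, the uniform boundedness principle would give $\|v\|_2\le C\|v\|_X$ on $B$. Dilations show that this is false. ∎

## 5. Applications

By Theorem 1.2, the solvability problem for any weakly continuous equation between separable reflexive spaces is contained in the one for $T$.

**Theorem 5.1.** *Let $n\le4$, let $Y,Z$ be separable reflexive Banach spaces, and let $F:Y\to Z$ be weakly sequentially continuous. There is a continuous affine mapping $A:Z\to H^{-1}(\mathbb R^n)$ such that, for every $z\in Z$, the equation $F(y)=z$ is solvable in $Y$ if and only if $-\Delta u+u^3=Az$ is solvable in $H^1(\mathbb R^n)$.*

*Proof.* The images of closed balls under $F$ are weakly compact, by the Eberlein–Šmulian theorem. Apply Theorem 1.2 to $E=F(Y)$. ∎

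The finite dimensional proof in [5] adds a small multiple of the identity and passes to the limit. For our equation, the set of parameters on which this procedure converges can be prescribed.

**Theorem 5.2.** *Let $n\le4$ and let $E\subset\mathbb R^k$ be an $F_\sigma$ set. There are $f_0,\dots,f_k\in\bigcap_sW^{s,1}$ such that the solutions $u_\mu\in H^1$ of*

$$-\Delta u+\mu u+u^3=f_0+\lambda_1f_1+\dots+\lambda_kf_k,\qquad\mu>0,$$

*converge in $H^1$ as $\mu\to0$ if $\lambda\in E$, while $\|u_\mu\|_{H^1}\to\infty$ if $\lambda\notin E$.*

*Proof.* Take the $f_i$ from Theorem 1.2. The rest is the standard argument for this regularization. If $\lambda\in E$ and $u\in H^1$ solves the equation with $\mu=0$, then

$$0\le\langle Tu_\mu-Tu,u_\mu-u\rangle=\mu\int u_\mu(u-u_\mu)\,dx .$$

Hence $\|u_\mu\|_2\le\|u\|_2$, and $u_\mu\to u$ in $X$ by (1.1). It follows that $u_\mu\to u$ in $L^2$, first weakly and then, by the norm inequality, strongly.

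If $u_\mu$ is bounded in $H^1$ along a sequence $\mu\to0$, a weak cluster point solves the limit equation. So $\lambda\in E$ in that case. ∎

**Example.** Let $n\le4$ and apply Theorem 1.1 with $Z=\mathbb R$. For each of the sets

$$E=\{-1,0,1\},\qquad E=\mathbb R\setminus\{-1,1\},\qquad E=\mathbb Q$$

there is a smooth function $f$, with integrable derivatives of all orders, such that

$$-\Delta u+u^3=\lambda f$$

has a solution in $H^1(\mathbb R^n)$ precisely for $\lambda\in E$. In particular $R(T)$ is not even star-shaped with respect to $0$. The set $(\mathbb R\setminus\mathbb Q)\cup\{0\}$ cannot occur, since by Baire's theorem it is not an $F_\sigma$ set. For $n\ge5$ and solutions in $H^1\cap L^4$, Theorem 4.1 leaves only $E=\{0\}$ and $E=\mathbb R$.
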